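# The Accuracy–Dimension Trade-off of Graph Reconstructability

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embeddings reconstruct a graph when a similarity threshold separates linked from unlinked pairs. For graphs with $n$ nodes and maximum degree $D$, dimension $O(D^2\log n)$ is known to suffice for exact reconstruction. We determine how much is gained by allowing errors. If $kn$ pairs may be misclassified, where $1\le k\le D$, then dimension $O((D^2/k)\log n)$ suffices for every such graph. When $k/D$ is below an absolute constant and $n$ is large in terms of $D$, this is optimal up to a factor $O(\log D)$ for inner product, cosine, Euclidean and hyperbolic decoders. In the same range, the optimal worst-case margin is $\Theta(\sqrt k/D)$.

For $\eta\ge C\log D/D$, an untrained GNN with random features and random signed edge weights makes at most $\eta|E|$ errors in expectation, in dimension $O((D/\eta)\log n)$. The maximum degree cannot be replaced by the degeneracy $\alpha$: some large graphs need dimension $\Omega(\alpha^2\log n/\log\alpha)$ even at a fixed small error rate.

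## 1 Introduction

The paper introducing GRNN and nearly orthogonal random features [1] asks which GNN embeddings allow the input graph to be read off from inner products, and in what dimension. Its theory concerns exact reconstruction, and for sum aggregation it gives dimension $O(D^4\log n)$. The best earlier bound for arbitrary embeddings is $O(D^2\log n)$, due to Frankl and Maehara [2].

The experiments of [1] measure approximate reconstruction. This raises the question of what dimension is needed to get most edges right. Discarding a small fraction of the edges barely lowers the degrees, so the exact bound promises no saving.

We show that the saving is a full factor of the degree. At any fixed error rate, dimension $O(D\log n)$ suffices for every graph of maximum degree $D$. More generally, $k$ errors per node divide the dimension by $k$. The construction gives a few edges large negative weights, which cancel the large eigenvalues of the adjacency matrix.

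The main work is to show that no embedding does substantially better in the worst case, for $k\le10^{-7}D$ and large $n$. Spectral arguments alone are inadequate here, because misclassified pairs can have very large scores. We superimpose about $\sqrt k$ independent copies of a blown-up expander. In each copy, the misclassified pairs are forced to have large scores, and these scores reveal information about that copy. Together, the copies would reveal more than a noisy sketch of the embedding can carry.

## 2 Proofs

### 2.1 Notations

Table 1: Notation.

| symbol | description | symbol | description |
|---|---|---|---|
| $G(V,E)$ | input graph, with $n$ nodes | $\hat E$ | decoded edge set |
| $D$ | bound on the maximum degree | $\alpha$ | bound on the degeneracy |
| $h_v$ | embedding of node $v$ | $d$ | embedding dimension |
| $k$ | errors allowed per node, an integer | $\eta$ | errors allowed per edge |
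| $W$ | matrix of aggregation weights | $\gamma$ | margin |

The letters $c,C$ denote positive absolute constants. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. In the lower bound proofs, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with the other parameters fixed. They are uniform over graphs, embeddings and dimensions.

### 2.2 Summary of Theoretical Results

Table 2: Worst-case bounds. The last column assumes that $n$ is large in terms of $D$ or $\alpha$.

| setting | achievable | unavoidable |
|---|---|---|
| dimension, $kn$ errors (Theorem 1) | $O(\frac{D^2}{k}\log n)$, for $1\le k\le D$ | $\Omega(\frac{D^2\log n}{k\log D})$, for $1\le k\le10^{-7}D$ |
| margin, $kn$ exceptions (Theorem 1) | $\Omega(\sqrt k/D)$, for $1\le k\le D$ | $O(\sqrt k/D)$, for $1\le k\le10^{-7}D$ |
| dimension, error rate $\eta$ (Theorems 1, 2) | $O(\frac D\eta\log n)$ by an untrained GNN, for $\eta\ge\frac{C\log D}{D}$ | $\Omega(\frac{D\log n}{\eta\log D})$, for $\frac1D\le\eta\le10^{-7}$ |
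| dimension, degeneracy $\alpha\ge20$ (Theorem 3) | $O(\alpha^2\log n)$, with no errors | $\Omega(\frac{\alpha^2\log n}{\log\alpha})$, at error rate $10^{-4}$ |

### 2.3 Detailed discussions

**Definition 1.** A *geometric decoder* computes scores $N_{uv}$ from embeddings $h_v\in\mathbb R^d$ and outputs $\hat E=\{uv:u\ne v,\ N_{uv}\ge0\}$. The scores have one of the forms
$$N_{uv}=h_u^\top h_v+b_u+b_v\qquad\text{or}\qquad N_{uv}=\cosh t+h_u^\top h_v-\sqrt{(1+|h_u|^2)(1+|h_v|^2)},$$
where the reals $b_v$ and $t$ may depend on the graph. The number of *errors* is $|E\triangle\hat E|$.

The first form includes thresholds on inner product, cosine similarity and Euclidean distance. The second is a threshold on hyperbolic distance.

The node-wise criterion of [1] is also covered. If node $v$ uses its own threshold $t_v$, put $b_v=-t_v/2$. A pair is then decoded correctly whenever both endpoints classify it correctly.

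**Definition 2.** Let $d(n,D,k)$ be the least $d$ such that every $n$-node graph of maximum degree at most $D$ has a $d$-dimensional embedding and a geometric decoder with at most $kn$ errors.

Let $\gamma(n,D,k)$ be the supremum of those $\gamma$ for which every such graph has unit vectors $h_v$, of any dimension, and a threshold $t$ with the following property. Apart from at most $kn$ exceptional pairs, linked pairs have $h_u^\top h_v\ge t+\gamma$ and unlinked pairs have $h_u^\top h_v\le t-\gamma$.

We treat all the decoders at once through the next definition.

**Definition 3.** A *representation* of dimension $p$ assigns to each node a pair $(y_v,s_v)\in\mathbb R^p\times\mathbb R$ with $|y_v|^2\ne s_v^2$. Its scores are $N_{uv}=y_u^\top y_v-s_us_v$, and they define $\hat E$ as above.

A *frame* is the image of the representation under a linear map preserving the form $|y|^2-s^2$. All frames have the same scores. In a given frame, $v$ is *$Q$-long* if $|y_v|^2>Qs_v^2$. The representation is *$Q$-tame* if every frame has at most $n^{3/4}$ such nodes.

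A geometric decoder in dimension $d$ yields a representation of dimension $d+2$ with the same $\hat E$. Indeed,
$$b_u+b_v=\tfrac12(b_u+1)(b_v+1)-\tfrac12(b_u-1)(b_v-1),$$
so both kinds of score have the required shape with $p=d+1$. One more coordinate adds a small positive constant to every score. This preserves $\hat E$ and makes every $N_{vv}$ nonzero.

We use the following published results.

**(F1) Random features** (Johnson–Lindenstrauss [3], in Gaussian form). Let $Z$ be a fixed $n\times n$ matrix, $M=ZZ^\top$ and $0<\epsilon<1$. Let $X\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries, with $d\ge C\epsilon^{-2}\log n$. With probability at least $1-n^{-4}$, the rows of $ZX$ satisfy $|h_u^\top h_v-M_{uv}|\le\epsilon\sqrt{M_{uu}M_{vv}}$ for all $u,v$.

**(F2) Matrix discrepancy** (Kyng–Luh–Song [4]). Given vectors $a_i$ and independent finitely supported real random variables $\omega_i$, some outcome satisfies
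$$\Big\|\sum_i(\omega_i-\mathbb E\omega_i)a_ia_i^\top\Big\|\le4\Big\|\sum_i\operatorname{Var}(\omega_i)(a_ia_i^\top)^2\Big\|^{1/2}.$$

**(F3) Trace moments** (Latała–van Handel–Youssef [5]). If a symmetric matrix $W$ has independent, centered, bounded entries on and above the diagonal, then for every integer $j\ge1$,
$$\mathbb E\operatorname{tr}W^{2j}\le C^{2j}\Big[\sum_u\Big(\sum_v\mathbb EW_{uv}^2\Big)^j+j^j\sum_{u,v}\|W_{uv}\|_\infty^{2j}\Big].$$

**(F4) Spherical codes** (Kabatiansky–Levenshtein [6]). For $Q\ge2$ and $p\ge p_0(Q)$, a set of unit vectors in $\mathbb R^p$ with pairwise inner products at most $1/Q$ has size at most $\exp(Cp\log Q/Q^2)$.

**(F5) Expanders.** For $q\ge3$ and even $m$, there is a bipartite multigraph on $m$ vertices that is a union of $q$ perfect matchings and has second largest eigenvalue at most $2\sqrt{q-1}$ [7]. For even $q\ge4$ and all large $m$, there is a simple $q$-regular graph on $m$ vertices whose eigenvalues, other than the top one, lie in $[-2\sqrt q,2\sqrt q]$ [8].

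We also use Turán's theorem: a graph with $a$ nodes and $e$ edges has an independent set of size at least $a^2/(a+2e)$.

### 2.4 Proof of Proposition 1

**Proposition 1.** *Let $G$ have maximum degree at most $D$, and let $1\le k\le D$. One can delete at most $k$ edges at each node so that the remaining graph is reconstructed exactly by unit vectors with margin $\sqrt k/(96D)$. The remaining graph is also reconstructed exactly by inner products in dimension $O((D^2/k)\log n)$.*

*Proof.* Put $\lambda=48D/\sqrt k$. We first find a symmetric matrix $W$ with $\|W\|\le\lambda$ that equals $1$ on retained edges, is negative on deleted edges, and is zero elsewhere. For $k<9$, take the adjacency matrix and delete nothing.

For $k\ge9$, put $\theta=k/(9D)$. For each edge $uv$, let $\omega_{uv}$ equal $1/\theta$ with probability $\theta$ and $0$ otherwise. Let $a_{uv}=e_u+e_v$, where the $e_v$ are the standard basis vectors. We have $|a_{uv}|^2=2$ and $\|\sum a_{uv}a_{uv}^\top\|\le2D$. By (F2), some outcome makes
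$$B=\sum_{uv\in E}(1-\omega_{uv})a_{uv}a_{uv}^\top\quad\text{satisfy}\quad\|B\|\le8\sqrt{D/\theta}=\lambda/2.$$
Delete the edges with $\omega_{uv}\ne0$. The number deleted at $v$ is
$$\theta(\deg v-B_{vv})\le\theta D+8\sqrt{\theta D}\le k.$$
Let $W$ be $B$ with its diagonal set to zero.

Now $I+W/\lambda$ is the Gram matrix of unit vectors. Its entries equal $1/\lambda$ on retained edges and are at most $0$ on all other pairs. The threshold $1/(2\lambda)$ gives the stated margin. Applying (F1) with $\epsilon=1/(3\lambda)$ gives the dimension. □

### 2.5 Proof of Proposition 2

**Proposition 2.** *There is an absolute $c_1>0$ such that, for fixed $Q\ge2$ and large $n$, every representation with $|\hat E|=O(n)$ and dimension at most $c_1Q^2\log n/\log Q$ is $Q$-tame.*

*Proof.* Suppose some frame has more than $n^{3/4}$ long nodes. By Turán's theorem, at least $n^{1/3}$ of them span no pair of $\hat E$. Any two of these satisfy $y_u^\top y_v<s_us_v\le|y_u||y_v|/Q$. Normalize these vectors and pad them with zeros to dimension $\lfloor c_1Q^2\log n/\log Q\rfloor$. Then (F4) bounds their number by $n^{Cc_1}$, which is a contradiction for small $c_1$. □

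### 2.6 Proof of Proposition 3

An embedding may have very unequal norms or a large common component. A change of frame removes both.

**Proposition 3.** *Fix $Q\ge2$, $0<\zeta\le1/4$ and $\mu>0$. Consider a $Q$-tame representation with $|\hat E|=O(n)$, and a set $U$ of at least $\mu n$ nodes. For large $n$ there are a set $V_0$ of $n-o(n)$ nodes and vectors $x_v$, equal to zero outside $V_0$, with the following properties. Write $\sigma(S)=\sum_{v\in S}x_v$.*

*(a) Every $v$ has $|x_v|^2\le Q$. Distinct $u,v\in V_0$ have $x_u^\top x_v\ge1$ if and only if $uv\in\hat E$.*

*(b) $|\sigma(U)|\le\zeta|U|$, and $|\sigma(S)|\le|S|+o(n)$ for every $S\subseteq V$.*

*(c) All but $o(n^2)$ ordered pairs have $|x_u^\top x_v|\le2$.*

*Proof.* **Choosing the frame.** Put $R=2Q^{3/2}/\zeta$, and assign to each frame the potential
$$\Psi=\sum_{v\in U}\log\big(s_v^2+|y_v|^2/R\big).$$
It is bounded below over all frames, since $s_v^2+|y_v|^2/R\ge|N_{vv}|/R>0$.

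For a unit vector $e$, apply the hyperbolic rotation of angle $\phi$ to the coordinates $(e^\top y,s)$. At $\phi=0$ we have $s'=e^\top y$ and $y'=se$. Hence
$$\Psi'=2(1+1/R)\,e^\top g,\qquad g=\sum_{v\in U}\frac{s_vy_v}{s_v^2+|y_v|^2/R}.$$
The first two derivatives of $s^2+|y|^2/R$ are at most $C(s^2+|y|^2)$ in absolute value. So $|\Psi''|$ is bounded uniformly over frames. If every frame had $|g|>1$, we could decrease $\Psi$ by a fixed amount indefinitely. We may therefore fix a frame with $|g|\le1$.

For nodes that are not long, put $x_v=y_v/s_v$, so that $|x_v|^2\le Q$. The term of such a node in $g$ differs from $x_v$ by at most $Q^{3/2}/R=\zeta/2$. The term of a long node has norm at most $\sqrt R$.

Split the nodes that are not long into two classes $V_0,V_1$ by the sign of $s_v$. Put $U_i=U\cap V_i$, and name the classes so that $|U_0|\ge|U_1|$. Tameness gives
$$|\sigma(U_0)+\sigma(U_1)|\le\zeta|U|/2+o(n).\tag{1}$$

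**One class is small.** Divide $N_{uv}$ by $s_us_v$. Within a class, $x_u^\top x_v\ge1$ exactly for the pairs of $\hat E$. Across the classes, pairs outside $\hat E$ have $x_u^\top x_v>1$. Thus, for $S_i\subseteq V_i$,
$$|\sigma(S_i)|^2\le|S_i|^2+O(n),\qquad\sigma(S_0)^\top\sigma(S_1)\ge|S_0||S_1|-O(n).\tag{2}$$
Suppose $|V_1|\ge n^{3/4}$. By (2), the vector $w=\sigma(V_1)/|V_1|$ has $|w|\le1+o(1)$ and $w^\top\sigma(U_0)\ge|U_0|-o(n)$. So $|\sigma(U_0)|\ge|U|/2-o(n)$. Since also $\sigma(U_0)^\top\sigma(U_1)\ge-O(n)$, this contradicts (1).

Hence $|V_1|<n^{3/4}$. Reset $x_v=0$ outside $V_0$. Then (a) holds, and (b) follows from (1) and (2).

**The tails.** Only $O(n)$ ordered pairs have $x_u^\top x_v\ge1$. For odd $j$,
$$\sum_{u,v}(x_u^\top x_v)^j=\Big|\sum_vx_v^{\otimes j}\Big|^2\ge0.$$
So at most $2^{-j}(n^2+O(Q^jn))$ pairs have $x_u^\top x_v<-2$. Since $j$ can be any odd constant, (c) holds. □

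### 2.7 Proof of Proposition 4

**Proposition 4.** *Let $1\le k\le10^{-7}D$, $r=\lceil2400\sqrt k\rceil$ and $\Lambda=\lfloor D/(64r)\rfloor$. For all $n\ge n_0(D)$, some $n$-node graph of maximum degree at most $D$ has no $\Lambda$-tame representation with at most $kn$ errors.*

*Proof.* Put $\kappa=800k/r$. The parameters satisfy
$$\Lambda\ge64,\qquad\Lambda\ge cD/\sqrt k,\qquad\kappa\le\Lambda/20,\qquad r\ge7200\kappa.\tag{3}$$
We assume that $2\Lambda$ divides $n$. Otherwise, use fewer than $2\Lambda$ isolated nodes and discard them after applying Proposition 3, with $U$ the set of remaining nodes. This changes only lower-order terms.

**Step 1: a random graph.** Divide a fixed set of $n$ *slots* into $m=n/\Lambda$ *cells* of size $\Lambda$. By (F5), choose perfect matchings $\nu_1,\dots,\nu_{64}$ of the cells whose union has second eigenvalue at most $16$. Two cells are *adjacent* if some $\nu_j$ matches them.

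Let $\pi_1,\dots,\pi_r$ be independent uniform bijections from the slots to $V$. *Copy $i$* joins $\pi_i(a)$ to $\pi_i(a')$ whenever $a$ and $a'$ lie in adjacent cells. Let $G$ be the union of the copies. Its maximum degree is at most $64\Lambda r\le D$.

Suppose every outcome has a $\Lambda$-tame representation with at most $kn$ errors. Apply Proposition 3 with $Q=\Lambda$, $U=V$ and $\zeta=0.01$. This defines $\hat E$, $V_0$ and $(x_v)$ as functions of $\pi=(\pi_1,\dots,\pi_r)$.

A pair of nodes is *local* in copy $i$ if their cells in that copy are equal or adjacent. It is *wrong* in copy $i$ in either of two cases:

- the cells are equal and the pair is in $\hat E$;
- the cells are adjacent and the pair is not in $\hat E$.

A wrong pair that is local in only one copy is a decoding error. The expected number of pairs that are local in two or more copies is $O(1)$. So the expected number of wrong pairs, summed over the copies, is at most $2kn$.

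Call a copy *good* if it has at most $4kn/r$ wrong pairs. The expected number of good copies is at least $r/2$.

**Step 2: wrong pairs have large inner products.** Fix a good copy $i$, and identify slots with nodes through $\pi_i$. At most $n/100$ nodes lie in more than $\kappa$ wrong pairs. Remove them from $V_0$ to obtain $V'$. By Proposition 3,
$$|V\setminus V'|\le0.011n,\qquad|\sigma(V')|\le0.03n.$$

For a cell $K$, let $\sigma_K=\sigma(K\cap V')$. The average of the 64 matching matrices is at most $\frac14I+\frac1m\mathbf 1\mathbf 1^\top$ in the semidefinite order. Hence some $j$ satisfies
$$\sum_K\sigma_K^\top\sigma_{\nu_j(K)}\le\frac14\sum_K|\sigma_K|^2+0.001\,n\Lambda.\tag{4}$$

The left side sums $x_u^\top x_v$ over at least $0.978n\Lambda$ ordered pairs. At most $\kappa n\le0.05n\Lambda$ of them are wrong, and each of the others contributes at least $1$. In $\sum_K|\sigma_K|^2$, the diagonal terms contribute at most $n\Lambda$. The pairs that are not wrong contribute at most another $n\Lambda$.

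Define a symmetric matrix $F$ on the slots, supported on wrong pairs inside $V'$. It equals $1/4$ on those within a cell, equals $-1$ on those between cells matched by $\nu_j$, and is zero elsewhere. Then (4) gives
$$\sum_{a,a'}F_{aa'}\,x_{\pi_i(a)}^\top x_{\pi_i(a')}\ge(0.928-0.5-0.001)n\Lambda\ge0.4\,n\Lambda.\tag{5}$$

The matrix $F$ has zero diagonal and at most $\kappa$ nonzero entries per row. It is block diagonal, with $n/(2\Lambda)$ *blocks* $K\cup\nu_j(K)$.

Let $P_i=(j,F)$ be the *pattern* of the copy. For a copy that is not good, put $P_i=(1,0)$. There are at most $64\cdot2^{n\Lambda}$ patterns, so $P_i$ has entropy at most $n\Lambda$ nats.

**Step 3: a good copy reveals information.** Put $\ell=2r(\Lambda+2)$, and define the sketch
$$\xi_v=\Gamma x_v+\sqrt\Lambda\,z_v\in\mathbb R^\ell.$$
Here the matrix $\Gamma$ and the vectors $z_v$ have independent standard Gaussian entries, independent of $\pi$. We claim that
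$$I(\pi_i;\xi)\ge\Pr(\text{copy }i\text{ is good})\,\frac{\ell n}{3600\kappa}-(\Lambda+2)n.\tag{6}$$

Put $\beta=1/(720\Lambda\kappa)$. For a map $\rho$ from slots to nodes and a block $B$ of $P_i$, define
$$\Phi_B(\rho)=\beta\sum_{a,a'\in B}F_{aa'}\,\xi_{\rho(a)}^\top\xi_{\rho(a')},\qquad\Phi(\rho)=\sum_B\min\{\Phi_B(\rho),\tau\}.$$
Given $\pi$, the second moment of $\Phi_B(\pi_i)$ is bounded in terms of $D$ and $k$. Choose $\tau=\tau(D,k)>0$ so large that truncation lowers its mean by at most $1$.

For each $\rho$, the value $\Phi(\rho)$ is determined by $(\xi,P_i)$. Apply the Donsker–Varadhan inequality to the conditional law of $\pi_i$ given $(\xi,P_i)$. With $\rho$ a fresh uniform bijection, this gives
$$I(\pi_i;\xi,P_i)\ge\mathbb E\big[\Phi(\pi_i)-\log\mathbb E_\rho e^{\Phi(\rho)}\big].\tag{7}$$

We bound the right side conditionally on $\pi$. If the copy is not good, both terms vanish. If it is good, then (5) and the zero diagonal of $F$ give
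$$\mathbb E[\Phi(\pi_i)\mid\pi]\ge0.4\beta\Lambda\ell n-n/(2\Lambda).\tag{8}$$

For the second term, replace $\rho$ by a uniform map, not necessarily injective. This costs a factor $n^n/n!\le e^n$. The blocks are now independent given $\xi$, so Jensen's inequality yields
$$\mathbb E\big[\log\mathbb E_\rho e^{\Phi(\rho)}\,\big|\,\pi\big]\le n+\sum_B\log\mathbb E\,e^{\min\{\Phi_B,\tau\}}.\tag{9}$$
The last expectation is over the Gaussians and over $2\Lambda$ independent uniform nodes placed in $B$.

Call these nodes *clean* if they are distinct and their pairwise inner products lie in $[-2,2]$. By Proposition 3(c), they are clean with probability $1-o(1)$. The other outcomes contribute $o(1)e^\tau\le1$ to the expectation.

Fix clean nodes, and let $F_B$ be the restriction of $F$ to $B$. Then $\Phi_B$ is a sum of $\ell$ independent variables $\beta w^\top F_Bw$ with $w\sim\mathcal N(0,\Sigma)$. Here $\Sigma$ is the Gram matrix of the nodes plus $\Lambda I$, and its absolute row sums give $\|\Sigma\|\le6\Lambda$. The eigenvalues $\lambda_t$ of $\Sigma^{1/2}F_B\Sigma^{1/2}$ therefore satisfy
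$$|\lambda_t|\le6\Lambda\kappa,\qquad\sum_t\lambda_t\le2\Lambda\cdot2\kappa,\qquad\sum_t\lambda_t^2\le2\Lambda\cdot36\Lambda^2\kappa.$$
Since $-\frac12\log(1-2u)\le u+2u^2$ for $|u|\le1/4$,
$$\log\mathbb E\,e^{\beta w^\top F_Bw}\le2\Lambda\,(2\beta\kappa+72\beta^2\Lambda^2\kappa)\le2\Lambda\cdot0.2\beta\Lambda.$$
So the right side of (9) is at most $n+0.2\beta\Lambda\ell n+n\log2/(2\Lambda)$.

Together with (8), this bounds the conditional expectation in (7) from below by
$$0.2\beta\Lambda\ell n-2n=\frac{\ell n}{3600\kappa}-2n.$$
Averaging over $\pi$ and subtracting the entropy of $P_i$ proves (6).

**Step 4: the sketch cannot carry that much.** Each entry of $\xi$ has variance at most $2\Lambda$. Given $(\pi,\Gamma)$, the entries are independent Gaussians of variance $\Lambda$. Hence $I(\pi;\xi)\le\frac12\ell n\log2$.

On the other hand, the $\pi_i$ are independent. So (6) and (3) give
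$$I(\pi;\xi)\ge\sum_{i=1}^rI(\pi_i;\xi)\ge\frac{r\ell n}{7200\kappa}-r(\Lambda+2)n\ge\frac12\ell n.$$
This is a contradiction. □

### 2.8 Proof of Theorem 1

**Theorem 1.** *For $1\le k\le10^{-7}D$ and $n\ge n_0(D)$,*
$$\frac{cD^2}{k\log D}\log n\le d(n,D,k)\le\frac{CD^2}{k}\log n,\qquad\frac{c\sqrt k}{D}\le\gamma(n,D,k)\le\frac{C\sqrt k}{D}.$$
*The upper bound on $d$ and the lower bound on $\gamma$ hold for all $1\le k\le D$ and all $n\ge2$.*

*Proof.* Proposition 1 gives the last sentence. For the other two bounds, let $G$ be the graph of Proposition 4.

**Dimension.** A $d$-dimensional embedding of $G$ with at most $kn$ errors gives a representation of dimension $d+2$ with $|\hat E|\le Dn$. It is not $\Lambda$-tame, so Proposition 2 gives $d+2>c_1\Lambda^2\log n/\log\Lambda$. Now use $cD/\sqrt k\le\Lambda\le D$.

**Margin.** Suppose unit vectors achieve margin $\gamma\ge8/\Lambda$ at threshold $t$, with at most $kn$ exceptions. The representation $(y_v,s_v)=(0,1)$ is tame and decodes no edges, so $|E|>kn$. Thus some linked pair is not exceptional, and for large $n$ the same holds for some unlinked pair. It follows that $-1\le t\le1-\gamma$.

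The scores $N_{uv}=h_u^\top h_v-t$ therefore come from a representation with $0<N_{vv}\le2$ and at most $kn$ errors. In any frame, a $\Lambda$-long node has $|y_v|^2\le2N_{vv}\le4$ and $s_v^2<4/\Lambda$. If two long nodes form an unlinked pair that is not exceptional, then
$$y_u^\top y_v\le-\gamma+4/\Lambda\le-4/\Lambda.$$
A set in which all pairs satisfy this has at most $\Lambda+1$ members, because $|\sum y_v|^2\ge0$. At most $Dn$ pairs are linked or exceptional, so Turán's theorem bounds the number of long nodes by $O(\sqrt n)$. The representation is then tame, contrary to the choice of $G$. Hence $\gamma(n,D,k)\le8/\Lambda$. □

Since $|E|\le Dn/2$, taking $k=\lceil\eta D/2\rceil$ gives the lower bound for error rate $\eta$ in Table 2.

### 2.9 Proof of Theorem 2

The weights in Proposition 1 depend on the whole graph. We now show that independent random weights work for all but the smallest error rates.

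Put $\theta=\eta/2$, $L=\lceil\log_4(2^{10}\theta^{-3})\rceil$ and $\lambda=2C_1\sqrt{D/\theta}$, where $C_1\ge1$ is a large absolute constant. The network has three steps.

1. Each edge independently draws the weight $W_{uv}=W_{vu}=1-1/\theta$ with probability $\theta$, and the weight $1$ otherwise. All other entries of $W$ are zero. Each node draws a feature from $\mathcal N(0,I_d/d)$, and these form the rows of $X$.
2. In $L$ rounds of message passing, compute
$$H=\sqrt\lambda\sum_{j=0}^L\binom{1/2}{j}(W/\lambda)^jX.$$
3. Replace by zero every row $h_v$ with $|h_v|^2>3\lambda$.

**Theorem 2.** *Let $2\le D\le n$ and $C\log D/D\le\eta\le1$. Let $G$ be any graph with at least one edge and maximum degree at most $D$. If $d\ge C(D/\eta)\log n$, then this network of depth $O(\log(2/\eta))$, decoded by $h_u^\top h_v\ge1/2$, makes at most $\eta|E|$ errors in expectation.*

*Proof.* The entries of $W$ are centered. Their variances and absolute values are at most $1/\theta$. The assumption on $\eta$ ensures $2L\le\theta D$. So for $2\le j\le2L$ we have $j/\theta^2\le D/\theta$, and (F3) gives
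$$\mathbb E\|W^j\|_F^2\le C^{2j}\Big(\frac{2|E|}\theta+\frac{2j|E|}{\theta^2}\Big)\Big(\frac D\theta\Big)^{j-1}\le\frac{|E|}{\theta^2}\Big(\frac\lambda2\Big)^{2j-2}.$$

The filter in step 2 is the Taylor polynomial of $\sqrt{1+x}$, whose coefficients have absolute sum at most $2$. Write $H=ZX$ and $M=ZZ^\top$. Then
$$M=\lambda I+W+\Delta,\qquad\Delta=\sum_{j=L+1}^{2L}a_j\lambda^{1-j}W^j,\qquad\sum_j|a_j|\le4.$$
The triangle inequality in $L^2$ gives
$$\mathbb E\|\Delta\|_F^2\le16\cdot4^{-L}\theta^{-2}|E|\le\theta|E|/64.$$

Condition on $W$, and assume the event in (F1) with $\epsilon=1/(20\lambda)$. A node zeroed in step 3 has $M_{vv}>2\lambda$, so $\Delta_{vv}>\lambda$. Such nodes create no false edges, and they touch at most $D\|\Delta\|_F^2/\lambda^2\le\|\Delta\|_F^2$ true edges.

Every other node has $M_{vv}\le4\lambda$. Two distinct such nodes therefore satisfy
$$|h_u^\top h_v-W_{uv}-\Delta_{uv}|\le1/5.$$
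Their pair is decoded correctly unless it is an edge of negative weight or $|\Delta_{uv}|>1/4$. At most $8\|\Delta\|_F^2$ unordered pairs are of the second kind.

Adding the failure probability of (F1), the expected number of errors is at most
$$\theta|E|+9\theta|E|/64+n^{-2}/2\le\eta|E|.\qquad\square$$

### 2.10 Proof of Theorem 3

A graph has degeneracy at most $\alpha$ if it has an acyclic orientation with all out-degrees at most $\alpha$. Such a graph may contain hubs of very large degree. In that case, tolerating a small fraction of errors can save almost nothing.

**Theorem 3.** *Every $n$-node graph of degeneracy at most $\alpha$ is reconstructed exactly by inner products in dimension $O(\alpha^2\log n)$. For $\alpha\ge20$ and $n\ge n_0(\alpha)$, some such graph requires dimension at least $c\alpha^2\log n/\log\alpha$ for any geometric decoder that makes at most $10^{-4}|E|$ errors.*

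*Proof.* For the upper bound, put
$$z_v=2\sqrt\alpha\,e_v+\frac1{2\sqrt\alpha}\sum_{v\to u}e_u.\tag{10}$$
These vectors have squared norm at most $5\alpha$. Their inner products are at least $1$ on linked pairs and at most $1/4$ on unlinked pairs. Apply (F1) with $\epsilon=1/(20\alpha)$.

**The graph.** For the lower bound, put $Q=\alpha/10$. Let $q$ (even) and $T$ be large constants depending on $\alpha$. On a set $U$ of $m$ *hubs*, take an auxiliary simple $q$-regular graph from (F5), with adjacency matrix $A$.

For each hub, and each set $S$ of $\alpha$ of its auxiliary neighbors, create a *group* of $T$ new nodes, each joined to exactly $S$. These are the only edges of $G$, so its degeneracy is at most $\alpha$. Choose $m$ as large as possible, and add $O(1)$ isolated nodes to reach $n$.

Suppose an embedding with at most $10^{-4}|E|$ errors has smaller dimension than claimed. By Proposition 2, its representation is $Q$-tame. Apply Proposition 3 to $U$ with $\zeta=0.1$.

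Choose a uniform group and a uniform ordered pair $(u,v)$ of distinct hubs of that group. Let $Y=x_u^\top x_v$ and $Y_+=\max(Y,0)$. We bound $\mathbb EY_+$ in two ways.

**From above.** Let $Y'$ be the inner product for two independent uniform hubs. It lies in $[-2,1]$ with probability $1-o(1)$, and $\mathbb EY'\le\zeta^2$. On that interval $y_+\le(y+2)/3$, so $\mathbb EY'_+\le0.67+o(1)$.

The law of $(u,v)$ is $\Pi/m$, where $\Pi=(A^2-qI)/(q(q-1))$. By (F5), $\|\Pi-\frac1m\mathbf 1\mathbf 1^\top\|\le3/(q-1)$. The matrix $((x_u^\top x_v)^j)_{u,v\in U}$ is positive semidefinite with trace at most $mQ^j$. Hence
$$|\mathbb EY^j-\mathbb EY'^j|\le3Q^j/(q-1).$$
Approximate $y_+$ uniformly on $[-Q,Q]$ by a polynomial, and then take $q$ large. This gives $\mathbb EY_+\le0.69$.

**From below.** Count the $o(n)$ edges with an endpoint outside $V_0$ as additional errors. The total is at most $2\cdot10^{-4}|E|$. So at least 90% of the groups have at most $0.002\alpha T$ errors among their edges and internal pairs.

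In such a group, at least half of the nodes have at most $0.01\alpha$ erroneous edges. By the pigeonhole principle, $T'\ge2^{-\alpha-1}T$ of them have correct edges to a common set $S'$ of at least $0.99\alpha$ hubs. The mean $w$ of their vectors satisfies $w^\top\sigma(S')\ge|S'|$. For large $T$ it also satisfies
$$|w|^2\le1+Q(1+\alpha)T/T'^2\le1.01.$$
Hence $|\sigma(S')|^2\ge0.97\alpha^2$, of which the diagonal terms account for at most $\alpha Q=0.1\alpha^2$. The conditional mean of $Y_+$ in this group is therefore at least $0.87$.

Thus $\mathbb EY_+\ge0.9\cdot0.87>0.69$, a contradiction. □

## 3 Discussion

### 3.1 Nearly Orthogonal Random Features

The question, and the use of a self-weighted aggregation of random features, come from [1]. The vectors (10) are that layer restricted to out-neighbors. The bound stated in [1] is $O(\|\mathbf w\|_1^4\log n)$, where $\mathbf w$ is the vector of aggregation weights. Theorem 1 shows that normalizing the weights cannot give $O(\log n)$ with a constant independent of the degree, even at a small fixed error rate.

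Wu et al. [9] analyze similarity thresholding for linear GNNs on sparse random graphs, in polylogarithmic dimension. Theorem 2 applies to every graph of maximum degree $D$. Its weights resemble DropEdge [10], with the sampled edges given a large negative weight in place of zero.

### 3.2 Sphericity and Dot Product Dimension

Frankl and Maehara [2] shift the adjacency matrix by its least eigenvalue and then project at random. Proposition 1 applies their method after subtracting a spectral sparsifier, in the spirit of Batson, Spielman and Srivastava [11].

The closest earlier lower bounds concern exact reconstruction. Reiterman, Rödl and Šiňajová [12] obtain $\Omega(\log n/\log\log n)$ for inner product representations of some cubic graphs. Bilu and Linial [13] bound the Euclidean dimension through the second eigenvalue. Altschuler and Tikhomirov [14] obtain $\Omega(\log n)$ for random regular graphs in every normed space. Theorem 1 adds the joint dependence on degree and accuracy.

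The centering in Proposition 3 is modeled on the conformal centering of Miller, Teng, Thurston and Vavasis [15] and on Forster's normalization [16]. The information count in Proposition 4 is related to the entropy inequalities of Backhausz and Szegedy [17] and to the encoding argument of Larsen and Nelson [18].

### 3.3 Asymmetric Embeddings

Seshadhri et al. [19] show that low-dimensional dot product models cannot generate sparse graphs rich in triangles. Chanpuriya et al. [20] show that separate source and target vectors reconstruct every graph of maximum degree $D$ in dimension $O(D)$. Our lower bounds concern one vector per node and the decoders of Definition 1. They do not apply to asymmetric or arbitrary decoders.

### 3.4 Remaining Gaps

The margin is determined up to a constant factor, and the dimension up to a factor $O(\log D)$. Removing that factor from the lower bound would settle a known problem on nearly orthogonal vectors. In (10) with $\alpha=D$, the basis vectors may be replaced by any unit vectors whose inner products are at most $1/(20D)$ in absolute value. A lower bound $\Omega(D^2\log n)$ at $k=1$ would therefore remove the logarithmic loss in Alon's bound [21] for such vectors, for large $n$.

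Our lower bounds take $n$ very large in terms of $D$, and we do not prove them when $D$ is a power of $n$. The constants have not been optimized.
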